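\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}

\title{Inference Dimension Characterizes Bounded Memory\\ Active Learning for Geometric Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Enriched queries such as comparisons can reduce the cost of labeling exponentially, and the \emph{inference dimension} of Kane, Lovett, Moran, and Zhang determines exactly when they do. Their learner, however, stores more and more examples as its accuracy improves. Hopkins, Kane, Lovett, and Moshkovitz showed that constant memory is enough for classes with a \emph{lossless compression scheme}. They asked whether such schemes are necessary, and whether finite inference dimension already suffices. We settle both questions for classes whose hypotheses and queries are semialgebraic or, more generally, definable in an o-minimal structure. If such a class has finite inference dimension, it can be learned reliably with constant memory, $O(\log(1/\eps))$ queries, and $O(\eps^{-1-\alpha})$ unlabeled samples for any $\alpha>0$. Otherwise it needs $\Omega(1/\eps)$ queries regardless of memory. Lossless compression is not necessary: we give a semialgebraic class of inference dimension at most three that has no such scheme. Our learner combines a boosting algorithm that labels a read-only pool in logarithmic space with a system of \emph{quantile coordinates} that turns a stream into such a pool.
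\end{abstract}

\section{Introduction}

In most applications of machine learning, raw data is cheap and expert annotation is not. An \emph{active learner} tries to exploit this gap by choosing which examples to ask about. With label queries alone this rarely pays off in the worst case: even halfplanes require $\Omega(1/\eps)$ labels to learn to accuracy $\eps$ \cite{Das}. Kane, Lovett, Moran, and Zhang (KLMZ) \cite{KLMZ} showed that the picture changes when the annotator also answers \emph{enriched} queries, such as which of two examples lies closer to the decision boundary. They also found the parameter that governs the model. If the \emph{inference dimension} is finite then $O(\log(1/\eps))$ queries suffice, and otherwise $\Omega(1/\eps)$ are needed.

The KLMZ learner works in $\Theta(\log(1/\eps))$ rounds and remembers the examples from all of them, since they are its evidence for the labels it has inferred. KLMZ asked whether low inference dimension is also enough for a streaming learner that can hold only a fixed number of examples. Hopkins, Kane, Lovett, and Moshkovitz (HKLM) \cite{HKLM} turned this question into a model of \emph{bounded memory} active learning and gave a sufficient condition, \emph{lossless sample compression}. It requires every monochromatic sample to contain a bounded subsample from which just as much can be inferred. They verified the condition separately for rectangles, decision trees, and halfplanes. They left open whether it is necessary, and whether finite inference dimension is sufficient \cite[Section 5.1]{HKLM}.

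In this work we close this gap for all geometric problems. Suppose that the hypotheses and queries can be described by polynomial inequalities, or in any other o-minimal language. We prove that finite inference dimension then implies query-optimal learning in bounded memory. In other words, whenever enriched queries give an exponential saving for such a problem, the same saving is available to a learner with constant storage. This holds even for problems that have no lossless compression scheme, and we show that such problems exist.

\subsection{Main Results}

A learning problem consists of an instance space $X\subseteq\R^p$, a family of hypotheses $H$, and a finite set $Q$ of query types that includes labels. Like HKLM, we work in the Reliable and Probably Useful (RPU) model. The learner may never output a wrong label, and with probability $1-\delta$ it must label all but an $\eps$ fraction of the distribution.

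\begin{definition}[Informal Definition \ref{def:tame}]
A problem $(X,H,Q)$ is \emph{tame} if its hypotheses have finitely many real parameters, and the valid answers to each query are described by a semialgebraic (more generally, o-minimal) condition on the parameters and the queried points.
\end{definition}

Tame problems include halfspaces, polynomial threshold functions, polytopes, decision trees, and ReLU or sigmoid networks, each of any fixed size. The queries may be comparisons, signs of derivatives, the odd-one-out and same-leaf queries of HKLM, or any finite combination of these. Our main result is a dichotomy for all such problems.

\begin{theorem}[Informal Theorem \ref{thm:main}]\label{thm:intro}
Let $(X,H,Q)$ be tame, and fix $\alpha>0$ and $\delta\in(0,1/2]$.
\begin{enumerate}
\item If the inference dimension is finite, the problem is RPU-learnable with
\[
O(\log(1/\eps))\text{ queries},\qquad O(1)\text{ memory},\qquad O(\eps^{-1-\alpha})\text{ unlabeled samples}.
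\]
\item Otherwise every RPU-learner makes $\Omega(1/\eps)$ queries, whatever its memory.
\end{enumerate}
\end{theorem}

The second item is essentially due to KLMZ, and the first is our contribution. Memory is measured as by HKLM: the learner holds a constant number of points and bits, and can read a sample counter. Nothing is assumed about the distribution. The query bound is optimal whenever $H$ induces infinitely many labelings, by the usual counting argument \cite{KMT}. The hidden constants depend on the problem and on $\alpha$, and they can be very large.

One might try to prove Theorem \ref{thm:intro} by constructing a lossless compression scheme (LCS) from a bound on inference dimension. This is impossible, even if one uses the freedom that HKLM allow to weaken inference by an \emph{inference rule}.

\begin{theorem}[Informal Theorem \ref{thm:nolcs}]
There is a semialgebraic problem over $\R^3$, with a single yes/no query besides labels, that has inference dimension at most $3$ but no finite LCS under any monotone inference rule. Hence lossless compression is not necessary for query-optimal learning in bounded memory.
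\end{theorem}

Our learner must therefore forget labels that it has already inferred. The idea is to separate two uses of memory: deciding what to ask next, and holding evidence for the output. The first needs only approximate information. For the second, we arrange that almost every point is inferred in a constant \emph{fraction} of the rounds. A constant number of random rounds then provide all the evidence needed.

\medskip
\begin{algorithm}[H]
\KwResult{A classifier that never errs and, with constant probability, labels a $1-\eps$ fraction of $X$.}
\begin{enumerate}
\item Draw a short seed. It fixes the \emph{addresses} of a virtual pool of $\poly(1/\eps)$ points. To read a pool point, wait for a sample with its address.
\item Secretly choose $O(1)$ of the rounds $1,\dots,L$, where $L=O(\log(1/\eps))$.
\item In each round, select a tuple of pool points by boosting, favoring points that have rarely been inferred. Read the tuple and make all queries on it. Keep it only if the round was chosen.
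\item Return the labels inferred by the kept tuples.
\end{enumerate}
\caption{Outline of the learner}
\end{algorithm}
\medskip

Two tools make this work. The first is a form of boosting that uses very little space. It needs no geometry, only a bound on VC dimension.

\begin{theorem}[Informal Corollary \ref{cor:pool}]
Suppose the inference dimension and the VC dimension of the inferred regions are bounded. Then a read-only pool of $m$ points can be labeled with $O(\log m)$ queries and $O(\log m)$ bits of workspace.
\end{theorem}

This is the space of a constant number of pointers into the pool, where the KLMZ learner keeps $\Theta(\log m)$ pointers. The second tool supplies the pool. We show that in a tame problem, the way a point interacts with random samples is nearly determined by $p$ numbers, its \emph{quantile coordinates}. Each is an expectation that can be estimated from the stream. A learner can therefore discard a point, remember its rounded coordinates, and later find an equivalent point.

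\begin{theorem}[Informal Proposition \ref{prop:virtual}]
In a tame problem, a streaming learner with $O(1)$ points and $O(\log m)$ bits can simulate $\poly(m)$ reads from a fixed pool of $m$ samples that are $O(1)$-wise independent.
\end{theorem}

Together these give a learner whose entire storage, counters included, is $O(1)$ points and $O(1)$ words of $\log(1/\eps)$ bits. A final step removes the words by encoding them in the ranks of a few stored points.

Section \ref{sec:prelim} gives the model and discusses related work. Sections \ref{sec:boost} and \ref{sec:pool} develop the two tools, and Section \ref{sec:bits} completes the proof of the main theorem. Section \ref{sec:nolcs} contains the class with no LCS, and Section \ref{sec:further} describes what remains open.

\section{Preliminaries}\label{sec:prelim}

All logarithms written $\log$ are in base two. Unless we say otherwise, constants in $O(\cdot)$ and $\poly(\cdot)$ depend only on the problem $(X,H,Q)$.

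\subsection{Reliable and Probably Useful Learning}

A learner sees independent samples from an unknown Borel distribution $\mu$ on $X$, asks queries about an unknown $h\in H$, and outputs a partial classifier. It is an \emph{RPU-learner} \cite{RS} with parameters $(\eps,\delta)$ if two conditions hold for every $\mu$ and $h$. With probability one, the output agrees with $h$ wherever it is defined. With probability at least $1-\delta$, it is defined on a set of mass at least $1-\eps$.

\subsection{Enriched Queries and Inference}

The query set $Q$ is a finite collection of oracles, one of which returns labels. Each oracle takes a hypothesis and a fixed number of points, and specifies a nonempty subset of a finite set of answers. If several answers are valid, an adversary picks one. Its choice may depend on $h$, $\mu$, and all queries so far, but it does not see the learner's coins or memory.

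A \emph{response} $\sigma$ on a tuple $T$ assigns an answer to each oracle and each tuple of positions in $T$. A hypothesis is \emph{consistent} with $(T,\sigma)$ if all these answers are valid for it. The \emph{region} $I(T,\sigma)$ is the set of points on whose label all consistent hypotheses agree. In particular, if no hypothesis is consistent then the region contains every point. We write $(T_{-i},\sigma_{-i})$ for the result of deleting position $i$ and all answers involving it. Note that $I(T_{-i},\sigma_{-i})\subseteq I(T,\sigma)$.

\begin{definition}[Inference Dimension \cite{KLMZ}]
The inference dimension of $(X,H,Q)$ is the least $k$ with the following property. For every $T=(x_1,\dots,x_k)\in X^k$ and every response $\sigma$ on $T$ consistent with some hypothesis, there is an $i$ with $x_i\in I(T_{-i},\sigma_{-i})$.
\end{definition}

When the inference dimension $k$ is finite, we let $B$ be the number of possible responses on a $k$-tuple, and we call a pair $(T,\sigma)$ with $T\in X^k$ a \emph{record}. Obtaining a record costs $O(1)$ queries. The \emph{region dimension} is the VC dimension of the following family of sets of records:
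\[
\big\{\,\{(T,\sigma):x\in I(T,\sigma)\}\ :\ x\in X\,\big\}.
\]
A \emph{certificate} is a list of $O(1)$ records whose responses were actually received from the oracles. Its \emph{loss} is the mass of the points outside all of its regions. Labeling the points in these regions by inference, and abstaining elsewhere, never produces an error.

\subsection{Bounded Memory}\label{sec:model}

A learner with \emph{memory} $M$ holds at most $M$ points and $M$ bits. It may draw a sample, discard a point, query points that it holds, and rewrite its bits. Its next action may depend on $\eps$, $\delta$, its memory, and the number of samples drawn so far, which we call the \emph{clock}. The memory is \emph{bounded} if $M$ does not depend on $\eps$ or $\delta$. This is the non-uniform model that HKLM adopt. Their model also has a query counter, which we do not need. Our learners are randomized, so each action may be drawn from a distribution that depends on the same data.

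The clock carries no information about the data, but it can run a schedule. We always give each subroutine a time window of fixed length. If the subroutine finishes early, it discards samples until the window ends. The index of every enclosing loop can then be read from the clock.

\subsection{Tame Problems}

An \emph{o-minimal structure} on the real field is a collection of subsets of the spaces $\R^n$, called \emph{definable}, with three properties. It contains the semialgebraic sets, it is closed under Boolean operations, products, and projections, and its subsets of $\R$ are finite unions of points and intervals. A function is definable if its graph is. The semialgebraic sets form such a structure, and so do the sets defined using polynomials and the exponential function \cite{Wil}.

We use the following standard facts \cite[Chapters 1, 3, and 5]{vdD}. Any set described by a first-order formula in definable sets is definable, and is Borel. In a definable family of subsets of $\R$, the number of boundary points is uniformly bounded. Every definable family has finite VC dimension.

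\begin{definition}[Tame Problems]\label{def:tame}
A problem $(X,H,Q)$ is \emph{tame} if $X$ is a Borel subset of $\R^p$ and, in some o-minimal structure, the following hold. The family $H$ is a definable set of parameters. For each oracle and answer $a$, the relation ``$a$ is valid for $h$ on $(x_1,\dots,x_t)$'' is the restriction to $X$ of a definable relation.
\end{definition}

In a tame problem the relation $x\in I(T,\sigma)$ is given by a first-order formula, and we regard it as a definable relation on all of $\R^p$. In particular, the region dimension is finite.

\subsection{Concentration}

\begin{fact}[{\cite[Theorem 8.3.23]{Ver}}]\label{fact:vc}
Consider a family of sets of VC dimension at most $d$, where $d\ge1$, and $K$ independent draws from a finitely supported distribution. The expected maximum, over the family, of the absolute difference between empirical and true probability is at most $C_0\sqrt{d/K}$, for an absolute constant $C_0$.
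\end{fact}

\begin{fact}[cf.\ \cite{BR}]\label{fact:rwise}
Let $r$ be even. The average of $n$ variables in $[0,1]$ that are $r$-wise independent differs from its mean by at least $\tau$ with probability at most $(r/(n\tau^2))^{r/2}$.
\end{fact}

Fact \ref{fact:rwise} is Markov's inequality for the $r$-th central moment. This moment is the same as for independent variables, and integrating Hoeffding's inequality bounds it by $(r/n)^{r/2}$.

\subsection{Related Work}

\subsubsection{Bounded Memory Learning}

Passive learning with a bounded number of stored examples goes back to Haussler \cite{Hau}, Floyd \cite{Flo}, and Ameur et al.\ \cite{AFHM}. Gonen, Lovett, and Moshkovitz \cite{GLM} study a characterization in a different regime, with memory counted in bits and a known distribution. Finite memory aided by a clock appears already in Cover's work on hypothesis testing \cite{Cov}. For active learning the closest work is HKLM. To our knowledge, their lossless compression theorem is the only general sufficient condition in the literature for query-optimal learning in bounded memory.

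\subsubsection{Active Learning with Enriched Queries}

Inference dimension has become a standard tool for this model. It has been used for halfspaces with comparisons \cite{KLMZ,HKL} and for univariate polynomial threshold functions with derivative queries \cite{BHYY}. Theorem \ref{thm:intro} converts any finite bound for a tame problem into a bounded memory learner.

\subsubsection{Boosting and Regularity}

Section \ref{sec:boost} builds on several known ideas. Reweighting followed by a small net is used in geometric covering \cite{BG}, and sparsifying a vote by VC theory is the key step in the compression scheme of Moran and Yehudayoff \cite{MY}. Recursive boosting is due to Schapire \cite{Sch}, and our summaries are combined by merge-and-reduce \cite{CM}. What we add is that each level of the recursion works on a much shorter, implicitly represented list, so that the space costs form a geometric series.

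Section \ref{sec:pool} is related to the regularity lemmas for semialgebraic and o-minimal relations \cite{FGLNP,FPS,CS,Rub}, which partition the points so that most tuples of parts are homogeneous. Space-efficient access to regular partitions of stable graphs is studied in \cite{CJ}. The usual geometric constructions describe the partition by an amount of data that grows with the accuracy, which our learner cannot store. Our induction uses pairs of constraints in the manner of \cite{CEGS}, but keeps only an average at each step.

\section{Boosting in Logarithmic Space}\label{sec:boost}

In this section the problem need not be tame. We assume that it has inference dimension $k$ and region dimension at most $d$, where $d\ge1$. All constants depend only on $k$, $B$, and $d$. Set $c=1/(2kB)$. We start with a version of the KLMZ weak learner that tolerates adversarial answers.

\begin{lemma}\label{lem:weak}
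For every finitely supported distribution $P$ on $X$, there is a $k$-tuple $T$ of points in its support such that $P(I(T,\sigma))\ge c$ for every response $\sigma$.
\end{lemma}

\begin{proof}
Draw $T=(x_1,\dots,x_k)$ from $P^k$. For fixed $i$ and $\sigma$, the set $I(T_{-i},\sigma_{-i})$ is independent of $x_i$. The probability that it has mass less than $c$ and contains $x_i$ is therefore at most $c$. Since $kBc<1$, there is a $T$ for which this happens for no $i$ and $\sigma$.

Now take any response $\sigma$ on this $T$. If no hypothesis is consistent with it, its region has mass $1$. Otherwise some $x_i$ lies in $I(T_{-i},\sigma_{-i})$. That set then has mass at least $c$, and it is contained in $I(T,\sigma)$.
\end{proof}

Fix a pool $x_1,\dots,x_m\in X$, where $m\ge2$. We consider algorithms that use the pool in two ways.
\begin{itemize}
\item A \emph{test} names indices $i_0,\dots,i_k$ and a response $\sigma$, and learns whether $x_{i_0}\in I((x_{i_1},\dots,x_{i_k}),\sigma)$. Tests involve no queries.
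\item A \emph{play} names indices $i_1,\dots,i_k$. An opponent then supplies a response, which creates a record. The opponent is arbitrary, except that it cannot see the algorithm's future coins.
\end{itemize}

\begin{theorem}[Boosting]\label{thm:boost}
There is a randomized algorithm that uses $O(\log m)$ bits and $\poly(m)$ steps, and makes a predetermined number $L=O(\log m)$ of plays. With probability at least $0.9$, every pool point lies in at least $cL/8$ of the $L$ resulting regions.
\end{theorem}

\begin{proof}
Ordinary multiplicative weights would store all $L$ records, at a cost of $\Theta(\log^2m)$ bits. We organize the rounds into a binary tree instead. Deeper calls keep more records, but work on shorter lists, so their records take fewer bits to name.

\paragraph{The algorithm.}
Choose a large constant $K$, and then a large constant $L_0$. Let $L=4^J$ be the least power of four that is at least $\max\{L_0,(8/c)\log m\}$. Set
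\[
\ell_j=L/2^j\quad(0\le j\le J),\qquad K_j=\lceil K(3/2)^j\rceil\quad(j<J),\qquad K_J=\ell_J=\sqrt L.
\]
For large $L_0$ we have $K_j\le\sqrt L\le\ell_j$ for every $j$.

A call at depth $j$ works on a list $Y$ of at most $2^{4\ell_j}$ pool points, with repetitions allowed. The root has depth $0$, and its list is the pool. The call makes $\ell_j$ plays and returns a \emph{summary} of $K_j$ records, each written as $k$ positions in $Y$ and a response. We identify a depth-$j$ summary with the function
\[
g(x)=\frac{\ell_j}{K_j}\cdot\#\{\text{records in the summary whose region contains }x\}\in[0,\ell_j].
\]

A call at depth $J$ repeats the following step $\ell_J$ times. It gives each entry of $Y$ weight $2^{-a}$, where $a$ is the number of this call's regions so far that contain the entry. It then finds by exhaustive search a tuple as in Lemma \ref{lem:weak} for the normalized weights, and plays it. At the end it returns all $\ell_J$ records.

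A call at depth $j<J$ proceeds as follows.
\begin{enumerate}
\item Subsample a list $Y_1$ from $Y$ with weights $w=1$. Recurse on $Y_1$ to obtain $g_1$, and rewrite its records in terms of positions in $Y$.
\item Subsample $Y_2$ from $Y$ with weights $w=2^{-\lfloor g_1\rfloor}$. Recurse on $Y_2$ to obtain $g_2$, and rewrite it in the same way.
\item Return $K_j$ records drawn independently and uniformly from the $2K_{j+1}$ records of $g_1$ and $g_2$.
\end{enumerate}

To subsample, put $\ell=\ell_{j+1}$. The numbers $2^\ell w(y)$ are positive integers, and their sum $W$ over the list is at most $2^{9\ell}$. Split $\{0,\dots,W-1\}$ into consecutive blocks of these sizes, one for each entry of $Y$. Draw a uniformly random polynomial $f$ of degree less than $r=20kK_{j+1}$ over the field of size $2^{9\ell}$, whose elements we identify with the integers below $2^{9\ell}$. For $0\le i<2^{4\ell}$, entry $i$ of the new list is the entry of $Y$ whose block contains $f(i)\bmod W$. We store $f$, and never store the list.

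\paragraph{Space and time.}
At most one call is active at each depth. At depth $j<J$ it stores one polynomial and $2K_{j+1}+K_j$ records, in $O((K_j+K_{j+1})\ell_j)$ bits. At depth $J$ it stores $O(\ell_J^2)=O(L)$ bits. Since $K_j\ell_j=O(L(3/4)^j)$ for $j<J$ and $K_J\ell_J=L$, the total is $O(L)$.

To perform a test on a list of depth $j+1$, we translate its $k+1$ positions into positions of the parent list and perform the test there. A position is translated by evaluating $f$ and scanning the parent list while summing weights. Each weight is computed by at most $K_{j+1}$ tests on the parent list. A test at depth $j+1$ thus needs $O(\ell_j)$ bits of its own, and $2^{O(\ell_j)}$ steps and tests at depth $j$, performed one after another. As $\sum_j\ell_j\le2L$, any test takes $O(L)$ bits and $2^{O(L)}$ steps. The same bounds follow for the whole algorithm.

\paragraph{The subsamples.}
Consider a subsample $Y'$ drawn at depth $j$, conditioned on the past. Its entries are $r$-wise independent with a common law $P'$. Every residue modulo $W$ has probability at least $1/(2W)$, so $P'\ge P_w/2$, where $P_w$ is the distribution on $Y$ proportional to $w$. Call $Y'$ \emph{good} if
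\[
\E_{P'}2^{-g}\le\avg_{Y'}2^{-g}+2^{-\ell}
\]
for every depth-$(j+1)$ summary $g$ that can be written with positions in $Y$.

For large $L_0$ we have $B,r\le2^\ell$. The number of such summaries is then at most $(2^{8k\ell}B)^{K_{j+1}}\le2^{9k\ell K_{j+1}}$. By Fact \ref{fact:rwise}, each violates the inequality with probability at most $(r2^{-2\ell})^{r/2}\le2^{-10k\ell K_{j+1}}$. So $Y'$ is good except with probability $2^{-\ell}\le2^{-\sqrt L}$. There are fewer than $2\sqrt L$ subsamples, so all are good with probability at least $0.95$. Since $2^{-g}\ge2^{-\ell}$, a good subsample satisfies
\begin{equation}\label{eq:good}
\E_{P_w}2^{-g}\le4\avg_{Y'}2^{-g}.
\end{equation}

\paragraph{The summaries.}
For a call at depth $j<J$ that returns $g$, define its \emph{error} to be $e=\sup_x|g(x)-g_1(x)-g_2(x)|$. Given $g_1$ and $g_2$, the expectation of $g(x)$ is $g_1(x)+g_2(x)$. Fact \ref{fact:vc} therefore gives $\E e\le C_0\ell_j\sqrt{d/K_j}$. The sum $\mathcal E$ of all errors satisfies
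\[
\E\,\mathcal E\le\sum_{j<J}2^jC_0\ell_j\sqrt{d/K_j}\le6C_0L\sqrt{d/K}.
\]
For large $K$, Markov's inequality gives $\mathcal E\le cL/16$ with probability at least $0.95$.

\paragraph{Progress.}
Assume that all subsamples are good and that $\mathcal E\le cL/16$. For a call with list $Y$ and summary $g$, let $Z=\avg_Y2^{-g}$. At depth $J$, each play halves at least a $c$ fraction of the weight, so $Z\le(1-c/2)^{\ell_J}\le2^{-c\ell_J/2}$.

For any other call, let $Z_1,Z_2$ be the values of its children and let $w=2^{-\lfloor g_1\rfloor}$. Then $2^{-g_1}\le w\le2\cdot2^{-g_1}$, and two applications of \eqref{eq:good} give
\[
Z\le2^e\avg_Y\big(w\,2^{-g_2}\big)=2^e\,(\avg_Yw)\,\E_{P_w}2^{-g_2}\le2^e\cdot8Z_1\cdot4Z_2.
\]
There are fewer than $\sqrt L$ such calls, so at the root $Z\le2^{-cL/2+\mathcal E+5\sqrt L}$.

Let $G(x)$ be the number of all $L$ regions that contain $x$. It is the sum of the depth-$J$ summaries, so it differs from the root summary by at most $\mathcal E$. For every pool point and large $L_0$,
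\[
2^{-G(x_i)}\le m\,2^{-cL/2+2\mathcal E+5\sqrt L}\le m\,2^{-cL/4}\le2^{-cL/8}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:pool}
There is a constant $K^*$ with the following property. Before running the algorithm, choose $K^*$ independent uniform round numbers, hidden from the opponent. With probability at least $0.85$, the regions of these rounds cover the entire pool.
\end{corollary}

\begin{proof}
The chosen numbers are independent of the run. Given the run, the chosen records are independent uniform draws from its $L$ records. Take $K^*$ large and apply Fact \ref{fact:vc} with Markov's inequality. With probability at least $0.95$, for every $x$ the fraction of chosen regions containing $x$ differs from $G(x)/L$ by less than $c/8$. Combine this with Theorem \ref{thm:boost}.
\end{proof}

\section{A Pool from a Stream}\label{sec:pool}

The algorithm of Section \ref{sec:boost} reads its pool many times, while a streaming learner may never see the same point twice. We now show that in a tame problem the stream keeps supplying adequate substitutes.

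\subsection{Quantile Coordinates}

As an example, fix a distribution over lines in the plane. Describe a point by two numbers: the probability that two random lines cross to its left, and the probability that a random line passes below it. If two points nearly agree in the first number, then the lines are nearly totally ordered in the vertical strip between them. If they also nearly agree in the second, then few lines separate them. The next lemma generalizes this observation.

\begin{lemma}[Quantile Coordinates]\label{lem:coord}
Let $Z$ be a Euclidean space, and let $F$ be a definable function on $\R^p\times Z$ that takes finitely many values. There are positive integers $b,C$, a number $\gamma\in(0,1]$, and a definable map $\phi:\R^p\times Z^b\to\{0,\dots,C\}^p$ with the following property. For every Borel distribution $\nu$ on $Z$, the map $\Phi(x)=\E_{\bar z\sim\nu^b}\,\phi(x,\bar z)$ satisfies
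\[
\Pr_{z\sim\nu}[F(x,z)\ne F(x',z)]\le C\,\|\Phi(x)-\Phi(x')\|_\infty^{\gamma}\qquad\text{for all }x,x'\in\R^p.
\]
\end{lemma}

\begin{proof}
We use induction on $p$. For $p=0$ there is nothing to prove. For $p\ge1$, write $x=(u,t)$ with $t\in\R$. Let $A(u,z)$ be the set of $t$ at which $t\mapsto F(u,t,z)$ is not locally constant. By o-minimality its size is at most a constant $C'$. Define
\[
\psi(u,t,z)=\#\{a\in A(u,z):a<t\}+\#\{a\in A(u,z):a\le t\}.
\]
This function is definable, takes values in $\{0,\dots,2C'\}$, and is nondecreasing in $t$. If it has the same value at $t_1<t_2$, then $[t_1,t_2]$ misses $A(u,z)$, so $F(u,t_1,z)=F(u,t_2,z)$.

For a pair $(z,z')\in Z^2$, define
\[
F'(u,(z,z'))=\big\{\big(\psi(u,t,z),\ \psi(u,t,z'),\ F(u,t,z)\big):t\in\R\big\}.
\]
This is a subset of a fixed finite set, so $F'$ is a definable function on $\R^{p-1}\times Z^2$ with finitely many values. We take the first $p-1$ coordinates of $\phi$ from the induction hypothesis for $F'$, and take $\psi$ as the last coordinate.

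Fix $\nu$, $x=(u,t)$, and $x'=(u',t')$. Let $\rho=\|\Phi(x)-\Phi(x')\|_\infty$, which we may assume is at most $1$. Call a pair $(z,z')$ \emph{bad} if $F'(u,(z,z'))\ne F'(u',(z,z'))$. By the induction hypothesis for $\nu^2$, a random pair is bad with probability $\beta=O(\rho^{\gamma'})$, for a constant $\gamma'\in(0,1]$.

Put $\Delta(z)=\psi(x,z)-\psi(x',z)$. If $(z,z')$ is not bad, there is a $t''$ such that the triple at $(u,t'')$ equals the triple at $(u',t')$. Then
\[
\Delta(z)=\psi(u,t,z)-\psi(u,t'',z),\qquad\Delta(z')=\psi(u,t,z')-\psi(u,t'',z').
\]
By monotonicity, these two numbers do not have opposite signs. Moreover, if $\Delta(z)=0$ then $F(x,z)=F(u,t'',z)=F(x',z)$. It follows that
\[
\nu(\Delta>0)\,\nu(\Delta<0)\le\beta\qquad\text{and}\qquad\Pr_z[F(x,z)\ne F(x',z)]\le\beta+\nu(\Delta\ne0).
\]
By symmetry, assume $\nu(\Delta<0)\le\sqrt\beta$. The function $\Delta$ is integer valued and at least $-2C'$, and $|\E\Delta|\le\rho$. Hence $\nu(\Delta>0)\le\rho+2C'\sqrt\beta$. The probability we want is thus at most $\beta+\rho+(2C'+1)\sqrt\beta=O(\rho^{\gamma'/2})$, with a constant that does not depend on $\nu$.
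\end{proof}

\subsection{Addresses}

For the rest of this section, fix a tame problem of inference dimension $k$. The \emph{diagram} $F(y_0,\dots,y_k)$ of a $(k+1)$-tuple lists the truth values of
\[
y_{a_0}\in I((y_{a_1},\dots,y_{a_k}),\sigma)
\]
for all $a_0,\dots,a_k\in\{0,\dots,k\}$ and all responses $\sigma$. It is definable and takes finitely many values. Set
\[
\dist(x,x')=\Pr_{z\sim\mu^k}[F(x,z)\ne F(x',z)].
\]

\begin{lemma}\label{lem:address}
For every $\zeta\in(0,1/2]$ there are a power of two $N$, with $1/\zeta\le N\le\poly(1/\zeta)$, and a randomized procedure that assigns to a given point an \emph{address} in $\{0,\dots,N-1\}$. The procedure uses $O(1)$ points, $O(\log(1/\zeta))$ bits, and $\poly(1/\zeta)$ steps and fresh samples. For every $\mu$:
\begin{enumerate}
\item The address of $x\sim\mu$ is uniformly distributed.
\item Let $\mu_v$ be the law of $x\sim\mu$ given that its address is $v$. If $v$ is uniform and $x,x'$ are drawn independently from $\mu_v$, then $\E\dist(x,x')\le\zeta$.
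\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:coord} to the diagram, with $\nu=\mu^k$, and define $\rho$ by $C(3\rho)^\gamma=\zeta/4$. Given $x$, estimate $\Phi(x)$ by averaging $\phi(x,\cdot)$ over $\poly(1/\zeta)$ fresh tuples, read one at a time. By Chebyshev's inequality, we may ensure that the estimate is within $\rho$ in every coordinate, except with probability $\zeta/8$. Round each coordinate down to a multiple of $\rho$, and call the result the \emph{name} of $x$. There are $U=\poly(1/\zeta)$ possible names, and we order them lexicographically. Two points with accurate estimates and the same name have $\dist\le\zeta/4$.

To obtain a uniform address, we replace the name by its rank. Draw and name $N-1$ further samples, one at a time. If $a$ of their names are smaller than that of $x$ and $a'$ are equal to it, output a uniform element of $\{a,\dots,a+a'\}$.

For the analysis, split $[0,1]$ into consecutive intervals whose lengths are the probabilities of the names. Attach to each of the $N$ points an independent uniform number in the interval of its name. When $x\sim\mu$, these numbers are independent and uniform on $[0,1]$. We may regard the address $v$ as counting those that are smaller than the number $\xi$ attached to $x$. This proves the first item.

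Given $\xi$, the address is binomial with parameters $N-1$ and $\xi$. By Chebyshev's inequality, $|\xi-v/(N-1)|\le N^{-1/3}$ except with probability $N^{-1/3}$. Take two copies of the whole experiment that are conditionally independent given $v$. Their numbers differ by at most $2N^{-1/3}$, except with probability $2N^{-1/3}$. The first number is that close to a boundary between intervals with probability at most $4UN^{-1/3}$. So the two names differ with probability at most $6UN^{-1/3}$, which is at most $\zeta/2$ for a suitable $N$. Altogether $\E\dist(x,x')\le\zeta/2+2(\zeta/8)+\zeta/4=\zeta$.
\end{proof}

\subsection{The Virtual Pool}

A \emph{read} names indices $i_0,\dots,i_k\in[m]$ and returns points $\tilde x_{i_0},\dots,\tilde x_{i_k}$ from the stream. Given a pool $x_1,\dots,x_m$, write $T=(x_{i_1},\dots,x_{i_k})$ and $\tilde T=(\tilde x_{i_1},\dots,\tilde x_{i_k})$. The read is \emph{faithful} if for every response $\sigma$,
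\begin{equation}\label{eq:faithful}
\tilde x_{i_0}\in I(\tilde T,\sigma)\iff x_{i_0}\in I(T,\sigma),\qquad\text{and}\qquad\mu\big(I(\tilde T,\sigma)\,\triangle\,I(T,\sigma)\big)\le1/m.
\end{equation}

\begin{proposition}[Virtual Pool]\label{prop:virtual}
Fix a constant $r\ge k+1$, and let $m,t\ge2$. Reads can be implemented with $O(1)$ points, $O(\log(mt))$ bits, and $\poly(mt)$ steps each, so that the following holds for every $\mu$. There are $r$-wise independent points $x_1,\dots,x_m$ with law $\mu$ such that any $t$ adaptively chosen reads are all faithful with probability at least $0.99$.
\end{proposition}

\begin{proof}
Use Lemma \ref{lem:address} with $\zeta=1/(300(k+1)\,t\,m^{k+2})$, so that $N\ge m$. Store a uniformly random polynomial of degree less than $r$ over the field of size $N$. Its values $v_1,\dots,v_m$ at $m$ fixed distinct elements are $r$-wise independent uniform addresses. For the analysis only, draw $x_i\sim\mu_{v_i}$ independently given the polynomial. These points are $r$-wise independent with law $\mu$.

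To perform a read, take each distinct index $i$ that it names and draw samples until one receives address $v_i$. This sample is $\tilde x_i$, and it has law $\mu_{v_i}$. We stop after $N^2$ tries and return the last sample. This cap matters with probability at most $e^{-N}\le\zeta$ per index.

Fix a tuple of indices and ignore the cap. The pairs $(x_i,\tilde x_i)$ for its distinct indices are independent, and each is distributed as in the second item of Lemma \ref{lem:address}. Pad these pool points to a $(k+1)$-tuple with independent samples, and replace $x_i$ by $\tilde x_i$ one index at a time. At each replacement, the other $k$ points have law $\mu^k$ and are independent of the pair. The definition of the diagram treats all positions alike, so the diagram changes with probability at most $\zeta$. The first condition in \eqref{eq:faithful} therefore fails with probability at most $(k+1)\zeta$.

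The same argument with an independent sample in position $0$ gives
\[
\E\,\mu\Big(\bigcup_\sigma I(\tilde T,\sigma)\,\triangle\,I(T,\sigma)\Big)\le k\zeta,
\]
so the second condition fails with probability at most $km\zeta$. Including the cap, a fixed read is unfaithful with probability at most $3(k+1)m\zeta$.

Now condition on the polynomial and the pool, and let $\beta$ be the sum of the conditional failure probabilities over all $m^{k+1}$ index tuples. Each read uses fresh samples and coins. However its indices were chosen, it fails with conditional probability at most $\beta$. Some read fails with probability at most $t\,\E\beta\le3(k+1)\,t\,m^{k+2}\zeta=0.01$.
\end{proof}

\subsection{Learning with a Constant Number of Words}

We record the resulting learner in a form suited to the next section. A \emph{word program} has a state in $\{1,\dots,S\}$, a constant number of slots for points, and a constant number of \emph{certificate slots} for records. It has no clock. At each step the state specifies one of four actions:
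\begin{enumerate}
\item draw a sample into a given slot;
\item evaluate a given Borel predicate of the stored points;
\item toss a coin of a given bias;
\item \emph{play}: make all queries on a given $k$-tuple of stored points, and copy the resulting record into a given set of certificate slots.
\end{enumerate}
Each action has $O(1)$ possible outcomes, and the next state is a function of the state and the outcome. Only plays write to the certificate slots, so they always contain a certificate.

\begin{proposition}\label{prop:word}
For every $\eps\in(0,1/2]$ there is a word program with $\poly(1/\eps)$ states and steps that plays only at $O(\log(1/\eps))$ steps fixed in advance. For every $\mu$ and $h$, its final certificate has loss at most $\eps$ with probability at least $3/4$.
\end{proposition}

\begin{proof}
Let $K^*$ be as in Corollary \ref{cor:pool}, let $a=kK^*$, and let $m=\lceil C\eps^{-8}\rceil$ for a large constant $C$. Run the algorithm of Theorem \ref{thm:boost} on a $5a$-wise independent virtual pool of size $m$, with $t=\poly(m)$ an upper bound on its number of steps. For a test, perform a read and evaluate the test on the returned points. For a play, perform a read and make all queries on $\tilde T$. Keep the records $(\tilde T,\sigma)$ of the $K^*$ secretly chosen rounds as the certificate.

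If incorrect tests prevent a search from succeeding, continue with an arbitrary choice. The bounds on states, steps, and plays then hold in every run. To fix the times of the plays, wait before each until the step number is a multiple of the original bound on the running time.

Consider the \emph{ideal} run, which performs reads and queries in the same way but answers tests using $x_1,\dots,x_m$. With probability at least $0.99$ all its reads are faithful, and then it coincides with the real run. Conditioned on the virtual pool, the ideal run is an instance of Theorem \ref{thm:boost}, with the reads and the oracles together acting as the opponent. By Corollary \ref{cor:pool}, with probability at least $0.85$ the chosen records $(T,\sigma)$ cover the pool.

It remains to pass from the pool to $\mu$. Fix $K^*$ index tuples and responses, and condition on the at most $a$ pool points involved. The other pool points, of which there are at least $m/2$, remain $4a$-wise independent with law $\mu$. Suppose the $K^*$ regions leave mass more than $\eps/2$ uncovered. By Fact \ref{fact:rwise}, they cover all these other points with probability at most
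\[
\big(32a/(m\eps^2)\big)^{2a}=O(m^{-3a/2}).
\]
There are $O(m^a)$ choices of index tuples and responses. For large $C$, with probability at least $0.99$ every choice that covers the pool leaves mass at most $\eps/2$ uncovered.

When all three events hold, \eqref{eq:faithful} shows that the certificate has loss at most $\eps/2+K^*/m\le\eps$.
\end{proof}

\section{From Words to Bounded Memory}\label{sec:bits}

The program of Proposition \ref{prop:word} has $O(\log(1/\eps))$ bits of state, and the model of Section \ref{sec:model} allows only $O(1)$. We now store the state in the rank of a sample. Throughout this section, points and tuples of points are ordered lexicographically.

\subsection{Points as Registers}

\begin{lemma}\label{lem:register}
There is an absolute constant $C_1$ for which the following holds. Consider a word program with at most $S$ states and $S$ steps, where $S\ge2$, that plays only at certain fixed steps. Suppose a learner can also draw from an unknown distribution $\omega$ on tuples of $O(1)$ points. Then it can run a simulation of the program with $O(1)$ memory and $\poly(S)$ draws, such that:
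\begin{enumerate}
\item The simulation always plays at most once per permitted step, and always ends with a certificate.
\item If every atom of $\omega$ has mass at most $S^{-C_1}$, the simulation follows the program exactly with probability at least $0.95$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=10^4S^4-1$. A \emph{move} of a pointer scans $n$ fresh draws from $\omega$ and replaces the pointer by the least draw that exceeds it, if there is one. For $1\le i\le2S+1$, the routine $\mathrm{Locate}(i)$ starts a pointer at $-\infty$, makes $i(n+1)/(4S)$ moves, and returns the pointer. It holds three draws at a time, and the clock does all the counting.

We represent state $a$ by an output of $\mathrm{Locate}(2a)$, which we call the register. To simulate one step, lower a one-bit flag and go through time windows $a=1,\dots,S$. In window $a$, if the flag is down, compare the register with a fresh output of $\mathrm{Locate}(2a+1)$. If the register is smaller, raise the flag, perform the action of state $a$, and store its outcome in $O(1)$ bits. The next state $a'$ is now determined by the clock and these bits, so we can overwrite the register with $\mathrm{Locate}(2a')$ in the same window. We refuse to play at any step where plays are not permitted. This gives the first item. There are at most $3S^2$ calls to $\mathrm{Locate}$.

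First suppose that the draws from $\omega$ are replaced by uniform numbers in $[0,1]$. View the interval as a circle. The clockwise distance from a point to the nearest of $n$ fresh draws has mean $1/(n+1)$ and variance at most $1/(n+1)^2$. As long as the pointer has not gone around the circle, its increments are independent copies of this distance. Note that $i/(4S)+1/(8S)<1$. By Chebyshev's inequality, $\mathrm{Locate}(i)$ is at distance less than $1/(8S)$ from $i/(4S)$, except with probability $64S^2/(n+1)$. This holds for all calls except with probability $0.02$. In that case every comparison identifies the state correctly, and the simulation is exact.

For general $\omega$, the simulation only compares these draws with one another. By exchangeability, the $\poly(S)$ draws can be coupled with independent uniform numbers so that the two sequences are ordered alike whenever the draws are distinct. Two draws coincide with probability at most $S^{-C_1}$. For large $C_1$, all are distinct except with probability $0.03$.
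\end{proof}

\subsection{Handling Atoms}

If $\mu$ has heavy atoms, its samples may carry too few bits to serve as registers. We deal with this by reweighting $\mu$ so that no point dominates. The number of distinct points available for storage then matches, up to a polynomial, the accuracy that we need.

Fix $n\ge1$. The \emph{walk} starts at $z_0=-\infty$. To make move $i+1$, draw a $\mathrm{Poisson}(n)$ number of fresh samples from $\mu$, and let $z_{i+1}$ be the least one that exceeds $z_i$. If there is none, the walk ends. For an integer $D$, a \emph{trial} picks $i$ uniformly from $[D]$ and outputs $z_i$, or fails if the walk ends too early. Let $\mu_D$ be the law of the output of a successful trial.

\begin{lemma}\label{lem:flat}
For every $D$, a trial succeeds with probability at least $1/(2D)$. Moreover, there is a number $D\le16n^2$ of the form $2^{2^j}$, with $j\ge0$, such that:
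\begin{enumerate}
\item every atom of $\mu_D$ has mass at most $4/\sqrt D$;
\item every Borel set $A$ with $\mu(A)\ge1/n$ has $\mu_D(A)>1/(4D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda$ be the set of points visited. Given the least point of a Poisson process above $z_i$, the part of the process strictly above that point is again Poisson, with the same intensity there. Replacing it by a fresh copy does not change its law. Hence $\Lambda$ is distributed as the set of values in a single sample of size $\mathrm{Poisson}(n)$. In particular,
\[
\E|\Lambda|\le n\qquad\text{and}\qquad\Pr[\Lambda\cap A=\varnothing]=e^{-n\mu(A)}.
\]
Put $\lambda(A)=\E\,\#\{1\le i\le D:z_i\in A\}$. Then $\mu_D=\lambda/\lambda(X)$, and a trial succeeds with probability $\lambda(X)/D\ge(1-e^{-n})/D\ge1/(2D)$.

Take the first $D=2^{2^j}$ with $\Pr[|\Lambda|>D]\le1/4$. Every $D\ge4n$ has this property, so $D\le16n^2$. The first item is trivial for $D=2$. For $D>2$, minimality gives $\Pr[|\Lambda|>\sqrt D]>1/4$, and so $\lambda(X)\ge\sqrt D/4$. The walk visits each point at most once, so $\lambda(\{x\})\le1$, and the first item follows. For the second item, $\lambda(A)\ge1-e^{-1}-1/4>1/4$, while $\lambda(X)\le D$.
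\end{proof}

A trial needs only $O(1)$ memory. After move $i$ we stop with probability $1/(D-i+1)$. Within a move, after $j$ samples we stop with probability $\Pr[P=j\mid P\ge j]$, where $P$ is $\mathrm{Poisson}(n)$. Both $i$ and $j$ are read from the clock. To keep the time windows fixed, we allow at most $2n$ samples per move and $n^3$ trials per draw from $\mu_D$, and return an arbitrary sample if a cap is exceeded. For $D\le16n^2$, a draw then takes $\poly(n)$ samples and exceeds a cap with probability $e^{-\Omega(n)}$.

\begin{proposition}\label{prop:clocked}
Let $(X,H,Q)$ be tame with finite inference dimension. There is a constant $C_2$ such that for all sufficiently small $\eta$, a learner with $O(1)$ memory can find a certificate using at most $\eta^{-C_2}$ samples and $O(\log(1/\eta))$ queries. For every $\mu$ and $h$, its loss is at most $\eta$ with probability at least $1/2$.
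\end{proposition}

\begin{proof}
Let $n=\lceil\eta^{-3}\rceil$, and go through the numbers $D=2^{2^j}\le16n^2$. For each, run the program of Proposition \ref{prop:word} on draws from $\mu_D$, with accuracy $1/(4D)$. This program has at most $S=\poly(D)$ states and steps. If $D<256$, keep its state in $O(1)$ bits. Otherwise simulate it by Lemma \ref{lem:register} with $\omega=\mu_D^{\,b}$, where $b$ is a constant such that $D^{-b/4}\le S^{-C_1}$ for all $D$. Then draw $\lceil\eta^{-2}\rceil$ samples from $\mu$, and accept the certificate if it covers all of them. Output the first accepted certificate, or the empty one if none is accepted.

The memory is $O(1)$ and the number of samples is $\poly(n)$. In every run, the number of queries is $\sum_DO(\log D)=O(\log n)$.

Consider the value of $D$ given by Lemma \ref{lem:flat}. If $D\ge256$, the atoms of $\mu_D$ have mass at most $D^{-1/4}$, so Lemma \ref{lem:register} applies. With probability at least $0.75-0.05-o(1)$ as $\eta\to0$, no cap is exceeded and the certificate has loss at most $1/(4D)$ under $\mu_D$. By Lemma \ref{lem:flat}, its loss under $\mu$ is then less than $1/n\le\eta^3$, so it is accepted with probability $1-o(1)$.

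On the other hand, a certificate of loss more than $\eta$ is accepted with probability at most $e^{-1/\eta}$, and only $O(\log\log n)$ certificates are tried. The output therefore has loss at most $\eta$ with probability at least $0.7-o(1)$.
\end{proof}

\subsection{The Characterization}

\begin{theorem}[Bounded Memory Dichotomy]\label{thm:main}
Let $(X,H,Q)$ be tame, let $\alpha>0$, and let $\eps,\delta\in(0,1/2]$. Put $n=\eps^{-1}\log(2/\delta)$.
\begin{enumerate}
\item If the inference dimension is finite, there is an RPU-learner with $O(1)$ memory that uses $O(\log n)$ queries and $O(n^{1+\alpha})$ samples in expectation. In every run it uses at most $O(\log n\log(2/\delta))$ queries and $O(n^{1+\alpha}\log(2/\delta))$ samples.
\item If the inference dimension is infinite, every RPU-learner makes $\Omega(1/\eps)$ queries in expectation for some distribution, hypothesis, and choice of valid answers.
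\end{enumerate}
The constants depend only on $(X,H,Q)$ and $\alpha$.
\end{theorem}

\begin{proof}
For the first item we may assume that $\eps$ is below a suitable constant. Set
\[
s=\lceil(C_2+1)/\alpha\rceil,\qquad R=\lceil2\cdot4^s\ln(2/\delta)\rceil,\qquad n_1=\lceil\eps^{-1}\ln(2R/\delta)\rceil=O(n),
\]
and let $\eps_1=1/(2n_1)$ and $\eta=\eps_1^{1/s}$.

An \emph{attempt} consists of $s$ stages. Each stage runs Proposition \ref{prop:clocked} on $\mu$ conditioned on the set $U$ left uncovered by the earlier stages. We supply each sample by scanning $\lceil1/(\eps_1\eta)\rceil$ samples from $\mu$ and taking the first that lies in $U$, or the last if none does. If $\mu(U)>\eps_1$, all scans succeed except with probability $\eta^{-C_2}e^{-1/\eta}\le1/4$. The stage then multiplies the uncovered mass by at most $\eta$ with probability at least $1/4$, whatever happened before.

Thus, with probability at least $4^{-s}$, the $s$ certificates together have loss at most $\eps_1$. An attempt uses $O(1)$ memory, $O(\log n)$ queries, and $O(\eps_1^{-1}\eta^{-C_2-1})=O(n^{1+\alpha})$ samples.

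After an attempt, draw $n_1$ samples. If the combined certificate covers all of them, output the labels that it infers. Otherwise erase the memory and start again. After $R$ rejected attempts, abstain everywhere. The output is never wrong.

Whatever the past, an attempt is accepted with probability at least $4^{-s}/2$. So the expected number of attempts is $O(1)$, and all $R$ are rejected with probability at most $\delta/2$. A certificate of loss more than $\eps$ is accepted with probability at most $e^{-\eps n_1}\le\delta/(2R)$. A union bound completes the proof of the first item.

For the second item we follow KLMZ. Let $k=\lfloor1/(2\eps)\rfloor$. There are a tuple $T=(x_1,\dots,x_k)$ and a response $\sigma$, consistent with some $h$, such that $x_i\notin I(T_{-i},\sigma_{-i})$ for every $i$. The points are distinct, because labels are among the queries. Let $\mu$ be uniform on them, and answer according to $\sigma$.

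Suppose that with positive probability the learner gives $x_i$ some label without involving it in a query. There is a hypothesis consistent with $(T_{-i},\sigma_{-i})$ that gives $x_i$ the other label. The same runs occur with the same probability under that hypothesis, contradicting reliability. Since $1/k>\eps$, a successful run must label all $k$ points. Each query involves $O(1)$ of them, so with probability at least $1/2$ the learner makes $\Omega(k)$ queries.
\end{proof}

\section{A Class with No Finite LCS}\label{sec:nolcs}

We now show that Theorem \ref{thm:main} reaches problems that lossless compression cannot. All queries in this section have unique answers. For a fixed hypothesis and a finite set $S$, we write $I(S)$ for the region inferred by all queries on $S$.

Following HKLM, an \emph{inference rule} assigns to $S$ and its answers a set $I_R(S)$ with $S\subseteq I_R(S)\subseteq I(S)$. It is \emph{monotone} if $S'\subseteq S$ implies $I_R(S')\subseteq I_R(S)$. Their bounded memory theorem uses monotonicity, and the default rule $I_R=I$ is monotone. An \emph{LCS of size $k$} assigns to each monochromatic $S$ a subset $W$ of at most $k$ points with $I_R(W)=I_R(S)$.

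Our example is built on the majority tournaments studied in \cite{ABKKW}. Think of a point of $X=\R^3$ as an item scored on three criteria. Each coordinate defines a linear order on $X$, with ties broken lexicographically. We say that $x$ \emph{beats} $y$ if it is larger in at least two of the three orders. Of two distinct points, exactly one beats the other.

The class $H$ contains the all-negative hypothesis $h_\varnothing$ and, for each $y\in X$, the hypothesis $h_y$ whose only positive point is $y$. Besides labels there is one query, ``does $x$ beat the item you are looking for?'' Its answer is yes exactly when the hypothesis is some $h_y$ and $x$ beats $y$. This problem is semialgebraic.

\begin{theorem}\label{thm:nolcs}
This problem has inference dimension at most $3$, and so Theorem \ref{thm:main} gives it a query-optimal learner with bounded memory. It has no LCS of finite size under any monotone inference rule.
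\end{theorem}

\begin{proof}
Consider three points. If two coincide or one is positive, some label is inferred from the others. Otherwise take two points $x,x'$ with the same answer to the enriched query, named so that $x$ beats $x'$. If the answer is no, then the query on $x$ rules out $h_{x'}$, so $x'$ is inferred to be negative. If it is yes, then the query on $x'$ rules out $h_x$, so $x$ is inferred to be negative. This bounds the inference dimension.

Now fix the hypothesis $h_\varnothing$. Every set is monochromatic, and $I(S)$ consists of $S$ and the points beaten by some member of $S$. Suppose there is an LCS of size $k$ for a monotone rule. For $1\le i\le k+1$, let
\[
p_i=(i,-i,0),\qquad O_i=\big\{z:\|z-(i-\tfrac12,\,-i-\tfrac12,\,1)\|_\infty<\tfrac14\big\}.
\]
The point $p_i$ beats every $z\in O_i$, using the first two coordinates. Every $z\in O_i$ beats each $p_j$ with $j\ne i$, using the third coordinate and one of the first two. A translated and scaled copy of this configuration fits inside any nonempty open set.

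We build $k+1$ nested copies. Let $P^t$ be the set of $k+1$ points of copy $t$, let $W^t$ be its compression, and choose $y^t\in P^t\setminus W^t$. Place copy $t+1$ inside the cube associated with $y^t$. For $t<t'$, the point $y^t$ beats all of $P^{t'}$, and every point of $P^{t'}$ beats all of $W^t$. Hence the sets $W^t$ are pairwise disjoint, and $y^t$ beats all of $W^{t'}$ whenever $t'\ne t$.

Let $S=W^1\cup\dots\cup W^{k+1}$, and let $W$ be its compression. For every $t$,
\[
y^t\in I_R(P^t)=I_R(W^t)\subseteq I_R(S)=I_R(W)\subseteq I(W).
\]
Since $|W|\le k$, the set $W$ is disjoint from some $W^t$. Then $y^t$ beats every point of $W$, so $y^t\notin I(W)$. This is a contradiction.
\end{proof}

\section{Further Directions}\label{sec:further}

\subsection{Beyond Geometric Classes}

Our characterization is for tame problems, and we make no claim about arbitrary query sets. Apart from bounding the region dimension, the geometry is used only to construct the quantile coordinates of Lemma \ref{lem:coord}. It would be interesting to know whether finite inference dimension and finite region dimension alone imply query-optimal learning in bounded memory. Corollary \ref{cor:pool} shows that they suffice, with a constant number of pointers, when the data can be read more than once.

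\subsection{Sharper Resource Bounds}

When an LCS exists, the HKLM learner has advantages over ours. It uses $\tilde O(1/\eps)$ unlabeled samples, its worst-case query bound is $O(\log(1/(\eps\delta)))$, and its constants are small. It also needs only an approximate sample counter, while Section \ref{sec:bits} uses an exact one. We do not know whether every tame problem of finite inference dimension has a learner with these features. The question of unlabeled samples is closely tied to the original online formulation of KLMZ, in which the learner must label every point of the stream as it arrives. Our results do not settle that version, and the class of Section \ref{sec:nolcs} is a natural first test case.

\begin{thebibliography}{99}
\small
\bibitem{ABKKW} N. Alon, G. Brightwell, H. Kierstead, A. Kostochka, and P. Winkler. Dominating sets in $k$-majority tournaments. \emph{J. Combin. Theory Ser. B}, 96, 2006.
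\bibitem{AFHM} F. Ameur, P. Fischer, K.-U. H\"offgen, and F. Meyer auf der Heide. Trial and error: a new approach to space-bounded learning. \emph{EuroCOLT}, 1993.
\bibitem{BR} M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. \emph{FOCS}, 1994.
\bibitem{BHYY} O. Ben-Eliezer, M. Hopkins, C. Yang, and H. Yu. Active learning polynomial threshold functions. arXiv:2201.09433, 2022.
\bibitem{BG} H. Br\"onnimann and M. Goodrich. Almost optimal set covers in finite VC-dimension. \emph{Discrete Comput. Geom.}, 14, 1995.
\bibitem{CEGS} B. Chazelle, H. Edelsbrunner, L. Guibas, and M. Sharir. A singly exponential stratification scheme for real semi-algebraic varieties and its applications. \emph{Theoret. Comput. Sci.}, 84, 1991.
\bibitem{CM} B. Chazelle and J. Matou\v{s}ek. On linear-time deterministic algorithms for optimization problems in fixed dimension. \emph{J. Algorithms}, 21, 1996.
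\bibitem{CS} A. Chernikov and S. Starchenko. Regularity lemma for distal structures. \emph{J. Eur. Math. Soc.}, 20, 2018.
\bibitem{CJ} L. Coregliano and F. Jeronimo. Stable regularity lemmas: efficient algorithms and essentially tight Littlestone bounds. arXiv:2609.25127, 2026.
\bibitem{Cov} T. Cover. Hypothesis testing with finite statistics. \emph{Ann. Math. Statist.}, 40, 1969.
\bibitem{Das} S. Dasgupta. Analysis of a greedy active learning strategy. \emph{NIPS}, 2004.
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{Flo} S. Floyd. Space-bounded learning and the Vapnik--Chervonenkis dimension. \emph{COLT}, 1989.
\bibitem{FGLNP} J. Fox, M. Gromov, V. Lafforgue, A. Naor, and J. Pach. Overlap properties of geometric expanders. \emph{J. Reine Angew. Math.}, 671, 2012.
\bibitem{FPS} J. Fox, J. Pach, and A. Suk. A polynomial regularity lemma for semialgebraic hypergraphs and its applications in geometry and property testing. \emph{SIAM J. Comput.}, 45, 2016.
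\bibitem{GLM} A. Gonen, S. Lovett, and M. Moshkovitz. Towards a combinatorial characterization of bounded memory learning. arXiv:2002.03123, 2020.
\bibitem{Hau} D. Haussler. Space efficient learning algorithms. Technical report, UC Santa Cruz, 1988.
\bibitem{HKL} M. Hopkins, D. Kane, and S. Lovett. The power of comparisons for actively learning linear classifiers. \emph{NeurIPS}, 2020.
\bibitem{HKLM} M. Hopkins, D. Kane, S. Lovett, and M. Moshkovitz. Bounded memory active learning through enriched queries. \emph{COLT}, 2021. arXiv:2102.05047.
\bibitem{KLMZ} D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. \emph{FOCS}, 2017. arXiv:1704.03564.
\bibitem{KMT} S. Kulkarni, S. Mitter, and J. Tsitsiklis. Active learning using arbitrary binary valued queries. \emph{Machine Learning}, 11, 1993.
\bibitem{MY} S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. \emph{J. ACM}, 63, 2016.
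\bibitem{RS} R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. \emph{AAAI}, 1988.
\bibitem{Rub} N. Rubin. An efficient regularity lemma for semi-algebraic hypergraphs. arXiv:2407.15518, 2024.
\bibitem{Sch} R. Schapire. The strength of weak learnability. \emph{Machine Learning}, 5, 1990.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, first edition, 2018.
\bibitem{Wil} A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9, 1996.
\end{thebibliography}

\end{document}
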